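\documentclass{article}
\usepackage{amsthm, amsmath, amsfonts, amssymb, mathtools, fullpage, booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vp}{V^{\mathrm{perfect}}}

\title{How Much Must the Oracle Know? Sharp Bounds for\\ Time-Varying Treatment Strategies with Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal dynamic treatment regime can use only the covariates that were recorded, so it is natural to ask what further information could add. \citet{shahn} gave sharp bounds on the success rate of an oracle that knows every potential outcome. His upper bound can reach one over long horizons, and it does not distinguish a single binary test from complete knowledge. We allow the oracle to transmit a marker with any prescribed number of levels before each decision. For binary outcomes, a backward recursion gives the exact identified set for every such schedule, and Shahn's theorem is the unrestricted case. For baseline markers, one counterfactual distribution attains the upper bounds for all numbers of levels at once. This determines the least entropy that a marker needs to reach any given success rate. For bounded outcomes, a second recursion gives an upper bound that is sharp whenever each follow-up visit records a continuous covariate. With discrete covariates we bound its slack and show that the exact bound is NP-hard to compute.
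\end{abstract}

\section{Introduction}

Patients with chronic illness are usually treated in stages, with each choice informed by what has happened so far. A sequentially randomized trial identifies the best dynamic treatment regime (DTR) that uses the recorded history \citep{murphy,robins2004}, and with it the value $V^-$ of that regime. It does not identify the value $\Vp$ of an oracle that gives each patient their own best treatment sequence. For binary outcomes, \citet[Theorem 1]{shahn} proved that $\Vp$ lies in a sharp interval $[V^-,V^+]$, and proposed using the interval to judge whether a search for new biomarkers is worthwhile. As he notes, $V^+$ can equal one when there are many decisions. The oracle chooses among exponentially many sequences, whereas a new test might only sort patients into two or three classes.

For a single binary treatment, \citet{manski1997,manski1998} bounds the value of rules that use a covariate the experiment did not record, and \citet{galanter} bound the value of an oracle from summary statistics. There a binary marker can already name the better treatment. For time-varying treatments, \citet{alvarez} bound the value of a given regime under contemporaneous confounding, and \citet{laurendeau} improve on the optimal DTR by using clinicians' natural treatment choices. \citet{engelen} and \citet{lutz} choose small sets of policies to hedge against unknown transition probabilities. In our problem the transition probabilities are identified, and what is unknown is the dependence between counterfactual branches. As far as we know, sharp bounds in this sequential problem have been available only at the two extremes of no additional information and complete information. We supply them for every number of marker levels and every timing of measurement. Theorems \ref{thm:binary} and \ref{thm:all} each contain Shahn's theorem, and Theorem \ref{thm:cont} extends the upper bound to all bounded outcomes.

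For a concrete case, take the bipolar depression trial discussed by \citet{shahn}, which embeds twelve adaptive interventions. Suppose that $V^+$ is large and that a laboratory proposes to develop a positive-or-negative blood test. We can say how much remission the best conceivable such test could add, how much of this could be lost by postponing it until the second decision, and how many result categories would be needed to approach $V^+$.

\section{Setting}

Treatments $A_0,\ldots,A_{T-1}$ are given in sequence. Histories take values in standard Borel spaces and satisfy $H_{t+1}=(H_t,A_t,L_{t+1})$. The last measurement $L_T=Y\in[0,1]$ is the outcome, and larger values are better. At history $h$ the available treatments form a nonempty subset $\cA_t(h)$ of a finite set $\cA$. All functions are Borel. Fix versions $P(dh'\mid h,a)$ of the law of $H_{t+1}$ given $H_t=h$ and $A_t=a$, and put
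\[
K(dh'\mid h)=\sum_{a\in\cA_t(h)}P(dh'\mid h,a),\qquad Kf(h)=\int f(h')K(dh'\mid h).
\]
Let $G_0$ be the law of $H_0$, and define finite measures $G_t$ by $\int f\,dG_{t+1}=\int Kf\,dG_t$.

\paragraph{Compatible laws}
A patient's counterfactual histories form a \emph{response tree} $W=(W_0,\ldots,W_T)$. Here $W_0=\{H_0\}$, and $W_{t+1}$ contains one child $(h,a,l)$ for each $h\in W_t$ and $a\in\cA_t(h)$. A DTR $d$ traces a path through this tree that ends in the outcome $Y(d)$. We work in the model of \citet{shahn}. Counterfactuals are indexed by treatments, consistency, positivity and sequential exchangeability hold, and the dependence between branches is unrestricted. The g-formula \citep{robins1986}, summed over treatment sequences, then gives
\begin{equation}
\E\sum_{h\in W_t}f(h)=\int f\,dG_t\qquad\text{for all $t$ and all bounded $f$.}
\label{eq:compatible}
\end{equation}
Call a law of $W$ \emph{compatible} if it satisfies \eqref{eq:compatible}. The model imposes nothing further. Indeed, given a compatible law, draw each $A_t$ from the observed propensity $\pi_t(\cdot\mid H_t)$ using fresh randomness and read $H_{t+1}$ from the tree. Then $A_t$ is independent of all of $W$ given $H_t$. By \eqref{eq:compatible}, $H_T$ has density $\prod_t\pi_t(a_t\mid h_t)$ with respect to $G_T$, so it has the observed law.

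\paragraph{Markers}
A \emph{schedule} is a vector $\kappa=(k_0,\ldots,k_{T-1})$ of positive integers. Before decision $t$ we read a marker $Z_t\in\{1,\ldots,k_t\}$, which may depend in any way on the response tree and on earlier treatments. A \emph{guided rule} assigns $d_t(h,\bar z_t)\in\cA_t(h)$, where $\bar z_t=(z_0,\ldots,z_t)$. Fixing the full sequence of readings at $\bar z$ turns $d$ into an ordinary DTR $d^{\bar z}$. The best possible marker reports the best sequence for each patient, so the greatest mean outcome available under the schedule is
\begin{equation}
V_\kappa=\sup_d\E\Big\{\max_{\bar z}Y(d^{\bar z})\Big\}.
\label{eq:estimand}
\end{equation}
If every $k_t=1$, this is $V^-=\sup_d\E\{Y(d)\}$. If every $k_t\ge|\cA|$, the marker can name the treatment and $V_\kappa=\Vp$. In general $V^-\le V_\kappa\le\Vp$. We abbreviate the baseline schedule $(k,1,\ldots,1)$ by $k$, so that
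\[
V_k=\sup_{d^1,\ldots,d^k}\E\Big\{\max_{j\le k}Y(d^j)\Big\}.
\]

\section{Bounds for binary outcomes}

Let $Y\in\{0,1\}$. Along with the history, our recursion tracks the number $n$ of past reading sequences that could have produced the treatments given so far. A \emph{split} of $n$ at a time-$t$ history $h$ is a vector $\mathbf n=(n_a)_{a\in\cA_t(h)}$ of nonnegative integers with $\sum_an_a=k_tn$. Starting from $v_T(h,n)=Y(h)\I\{n\ge1\}$, where $Y(h)$ is the outcome recorded in $h$, set
\begin{align}
q_t(h,a,n)&=\E\{v_{t+1}(H_{t+1},n)\mid H_t=h,A_t=a\},\label{eq:q}\\
v_t(h,n)&=\max_{\mathbf n}\ \min\Big\{1,\sum_aq_t(h,a,n_a)\Big\},\label{eq:v}
\end{align}
with the maximum taken over splits of $n$. Let $U_\kappa=\E\{v_0(H_0,1)\}$.

\begin{theorem}[Sharp bounds for every schedule]\label{thm:binary}
For a binary outcome and any schedule $\kappa$, the set of values taken by $V_\kappa$ over compatible laws is exactly $[V^-,U_\kappa]$.
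\end{theorem}

If every $k_t\ge|\cA|$ and $n\ge1$, a split can give every treatment a positive count. The recursion then reduces to $v_t^+=\min\{1,Kv_{t+1}^+\}$ with $v_T^+=Y$. This is the recursion that defines $V^+=\E\{v_0^+(H_0)\}$, and we recover Shahn's theorem.

Proofs are deferred to the Appendix, and we describe the idea here. A guided rule must divide its reading sequences among the treatments before the next covariate is seen, which produces the maximum over splits. Each sequence remains usable whatever that covariate turns out to be, so the count passes unchanged through \eqref{eq:q}. The minimum with one reflects that the patients whom the rule steers to $h$ are among those whose response tree contains $h$. Sharpness says that no other constraint matters.

For baseline markers, the maximization can be done by sorting. Define sequences $p_t(h,\cdot)$ backward from $p_T(h,\cdot)=(Y(h),0,0,\ldots)$. At a time-$t$ history $h$, compute
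\[
b(h,a,j)=\E\{p_{t+1}(H_{t+1},j)\mid H_t=h,A_t=a\},\qquad a\in\cA_t(h),\ j\ge1.
\]
Pool these numbers over $a$ and $j$, let $S_i$ be the sum of the $i$ largest, and set
\begin{equation}
p_t(h,i)=\min(1,S_i)-\min(1,S_{i-1}).
\label{eq:sort}
\end{equation}
Finally, let $p_i=\E\{p_0(H_0,i)\}$.

\begin{theorem}[Simultaneous sharpness]\label{thm:all}
For a binary outcome, the sequence $(p_i)$ is nonincreasing, has finitely many nonzero terms, and satisfies
\[
V^-=p_1,\qquad U_k=p_1+\cdots+p_k,\qquad V^+=\sum_{i\ge1}p_i.
\]
There is a single list of DTRs $d^1,d^2,\ldots$ with the following property. For every $\gamma\in[V^-,V^+]$, some compatible law has $\Vp=\gamma$ and
\[
V_k=\E\Big\{\max_{j\le k}Y(d^j)\Big\}=\min(U_k,\gamma)\qquad\text{for all $k\ge1$.}
\]
\end{theorem}

Thus Shahn's endpoints are the first term and the sum of one series. A binary baseline test can improve on the optimal DTR by at most $p_2$, and this is sharp. Theorem \ref{thm:all} also narrows the interval for $\Vp$ itself when the population has few subtypes.

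\begin{corollary}\label{cor:types}
Suppose that the population consists of at most $k$ latent classes, and that within each class one DTR is optimal for almost every patient. Then the identified set for $\Vp$ is exactly $[V^-,U_k]$.
\end{corollary}

We can also measure a marker by its information content. Let $Z$ be a baseline marker with values in any standard Borel space, defined jointly with a response tree that has a compatible law. Say that $Z$ \emph{reaches} $\gamma$ if $\E\{Y(d^Z)\}\ge\gamma$ for some measurable family of DTRs $d^z$.

\begin{corollary}\label{cor:info}
Let $\gamma\in[V^-,V^+]$ and $R=\sum_{k\ge1}(\gamma-U_k)_+/k$.
\begin{enumerate}
\item[(a)] Some marker $Z^*\in\{1,2,\ldots\}$ with $\Prb(Z^*>k)=(\gamma-U_k)_+$ for all $k\ge1$ reaches $\gamma$. Its distribution majorizes that of every discrete marker reaching $\gamma$. In particular, it has both the fewest levels and the least entropy.
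\item[(b)] Let $I^*$ be the infimum of the mutual information $I(Z;W\mid H_0)$, in nats, over all markers reaching $\gamma$, discrete or not. Then
\[
R-\log2\le I^*\le R+\log(1+R)+1.
\]
\end{enumerate}
\end{corollary}

To estimate $U_1,\ldots,U_k$, one can run q-learning with $k$ regressions per stage, sorting and truncating the fitted values as in \eqref{eq:sort}. Only the first $k$ terms of each sequence are ever needed.

\subsection*{A numerical illustration}

In the two-stage example of \citet[Section 3]{shahn}, initial treatment $A$ leads to two equally likely response groups. The sorted second-stage success probabilities in these groups are $(.32,.04)$ and $(.10,.02)$, which average to $(.210,.030)$. Initial treatment $B$ leads to $(.06,.02)$ with probability $.4$ and to $(.03,.01)$ with probability $.6$, which average to $(.042,.014)$. Pooling gives $(p_1,\ldots,p_4)=(.210,.042,.030,.014)$, and the sharp upper bounds are as follows.
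\begin{center}
\begin{tabular}{lccccc}
\toprule
Schedule $\kappa$ & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(3,1)$ & $(4,1)$ or $(2,2)$\\
\midrule
$U_\kappa$ & .210 & .240 & .252 & .282 & .296\\
\bottomrule
\end{tabular}
\end{center}
Complete knowledge could add $.086$ to the success rate. One binary test could add $.042$ at baseline, or $.030$ at the second decision.

The contrast is greater over a longer horizon. Suppose there are ten binary decisions and no covariates, and that a sequence departing from standard care $j$ times succeeds with probability $.4\times.1^j$. Since $.4\times1.1^{10}>1$, we have $[V^-,V^+]=[.40,1]$. Yet $U_2=.44$ and $U_4=.52$, and a baseline marker needs $106$ levels to reach one.

\section{Bounds for bounded continuous outcomes}

Now let $Y\in[0,1]$ have any distribution. For the unrestricted oracle, \citet{shahn} applies the binary bound to $\I\{Y>x\}$ and integrates over $x$. With limited information this is no longer sharp, because different thresholds favor different splits. We instead add a price $c\ge0$ to the state. Let $w_T(h,n,c)=\{Y(h)-c\}_+\I\{n\ge1\}$ and
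\begin{equation}
w_t(h,n,c)=\max_{\mathbf n}\ \min_{x\ge c}\Big[x-c+\sum_a\E\{w_{t+1}(H_{t+1},n_a,x)\mid H_t=h,A_t=a\}\Big].
\label{eq:w}
\end{equation}
Put $U_\kappa=\E\{w_0(H_0,1,0)\}$. For binary outcomes this agrees with the earlier definition, as shown in Appendix A. Let
\[
\delta_t=\sup_{h,a,l}\Prb(L_t=l\mid H_{t-1}=h,A_{t-1}=a),\qquad 1\le t\le T-1,
\]
be the largest atom of the covariate distribution at visit $t$. It is zero if some component of $L_t$ has a continuous conditional distribution.

\begin{theorem}[Bounded outcomes]\label{thm:cont}
For any schedule $\kappa$, every compatible law has $V_\kappa\le U_\kappa$, and some compatible law has
\[
V_\kappa\ge U_\kappa-\sum_{t=1}^{T-1}\delta_t.
\]
The bound $U_\kappa$ is attained in each of the following cases: \textup{(i)} $\delta_1=\cdots=\delta_{T-1}=0$; \textup{(ii)} $Y$ is binary; \textup{(iii)} $k_t\ge|\cA|$ for all $t\ge1$.
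\end{theorem}

The inner minimum in \eqref{eq:w} is the device used by \citet{lai} and \citet{meilijson} to bound an expected maximum with fixed marginals. Here the marginals depend on later decisions, and the best later decisions depend on the price. At the minimizing price there may be two optimal continuations, one of which claims too many patients and the other too few. We use the first for some values of the next covariate and the second for the rest, in the spirit of \citet{dww}. Only an atom can prevent an exact balance.

Case (iii) includes Shahn's upper bound on the oracle mean, with no continuity assumption on the outcome. Outside the three cases, an error term is needed.

\begin{proposition}\label{prop:hard}
Let $T=2$, $|\cA_t(h)|\le2$, $\kappa=(2,1)$ and $Y\in\{0,\frac12,1\}$. Computing the sharp upper bound on $V_\kappa$ from a finite table of rational probabilities is NP-hard. Moreover, that bound can equal $U_\kappa-\delta_1/12$ for arbitrarily small $\delta_1>0$.
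\end{proposition}

The next example proves both statements.

\subsection*{A numerical illustration}

There are two initial treatments, $A$ and $B$, and the covariate $L_1$ has the same distribution after either. After $B$ there is no further choice and $Y$ is Bernoulli$(1/3)$. After $A$, whatever the value of $L_1$, a safe treatment gives $Y=1/2$ and a risky treatment gives a Bernoulli$(1/3)$ outcome. Hence $V^-=1/2$.

A binary baseline marker chooses between two DTRs. If both start with $B$, their expected maximum is $1/3$. If both start with $A$, it is at most $2/3$. Otherwise, let $x$ be the probability that the DTR starting with $A$ chooses the safe treatment. Union bounds at the levels $1$ and $1/2$ show that the expected maximum is at most
\[
\frac12\cdot\frac{2-x}{3}+\frac12\min\Big\{1,\frac{2+2x}{3}\Big\}=\frac34-\frac16\Big|x-\frac12\Big|.
\]
Coupling the two outcomes in opposite order attains both union bounds, and any coupling of the two initial branches is compatible. The displayed value is at least $2/3$, so the sharp upper bound on $V_2$ is
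\begin{equation}
\frac34-\frac16\inf_{C}\Big|\Prb(L_1\in C)-\frac12\Big|,
\label{eq:example}
\end{equation}
where $C$ ranges over sets of covariate values. In \eqref{eq:w} the best initial split is $(1,1)$, and
\[
U_2=\min_{0\le c\le1}\Big[c+\frac{1-c}{3}+\max\Big\{\frac12-c,\frac{1-c}{3}\Big\}\Big]=\frac34,
\]
with the minimum at $c=1/4$. This equals \eqref{eq:example} when $L_1$ is continuous. Integrating the binary bounds over thresholds gives $5/6$, which is no better than the bound for the unrestricted oracle.

If $L_1$ is uniform on an odd number $m$ of points, \eqref{eq:example} equals $3/4-1/(12m)$ and $\delta_1=1/m$. If the probabilities of $L_1$ are proportional to given positive integers, \eqref{eq:example} equals $3/4$ exactly when those integers can be divided into two groups of equal sum. Deciding this is the NP-complete partition problem \citep{karp}. Proposition \ref{prop:hard} follows.

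\section{Discussion}

A large value of $V^+$ can mean that one undiscovered test might transform care, or that substantial gains would require distinguishing a great many kinds of patient. The bounds $U_\kappa$ can rule out the first reading using the same data and the same causal assumptions. They will still be wide when a few regimes each succeed often, since a simple marker could then be decisive.

Several limitations remain. The bounds refer to the best conceivable marker, and no assay need achieve them. For nonbinary outcomes we have determined only the upper endpoint. The lower bound $V^-$ is still valid, and it is the value of a useless marker, but it need not be the smallest possible value of $V_\kappa$. We have also treated the observed law as known. Ties and truncation make $U_\kappa$ a nonsmooth functional of that law, so confidence intervals will need separate treatment.

\section*{Appendix}

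We prove Theorem \ref{thm:cont} first, because it supplies the upper endpoint in Theorem \ref{thm:binary}. A random finite set has \emph{intensity} $\mu$ if the expected number of its points in each Borel set $C$ is $\mu(C)$. Thus \eqref{eq:compatible} says that $W_t$ has intensity $G_t$.

\subsection*{Appendix A: Proof of Theorem \ref{thm:cont}}

For $\sigma\in\{+,-\}$, let $\partial^\sigma$ denote the right or left derivative in $c$. Left derivatives are used only at $c>0$.

\paragraph{Shape of the recursion}
We show by backward induction that $w_t(h,n,\cdot)$ is convex, nonincreasing, $1$-Lipschitz, and zero on $[1,\infty)$. In particular, both $w_t$ and $\rho_t^\sigma=-\partial^\sigma w_t$ lie in $[0,1]$. The claim is clear at $T$. Assume it at $t+1$, fix $h$ and a split $\mathbf n$, and put
\begin{align*}
g(c)&=\sum_a\int w_{t+1}(h',n_a,c)\,P(dh'\mid h,a),\\
\lambda^\sigma(c)&=-\partial^\sigma g(c)=\sum_a\int\rho_{t+1}^\sigma(h',n_a,c)\,P(dh'\mid h,a).
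\end{align*}
The last equality follows from dominated convergence. The function $\lambda^+$ is nonincreasing and right-continuous, and it vanishes at $1$. Hence $c^*=\min\{c\ge0:\lambda^+(c)\le1\}$ exists and is at most $1$. The function $x+g(x)$ decreases up to $c^*$ and is nondecreasing afterward. Therefore $f_{\mathbf n}(c)=\min_{x\ge c}\{x-c+g(x)\}$ satisfies
\begin{equation}
f_{\mathbf n}(c)=(c^*-c)_++g(\max\{c,c^*\}),\qquad-\partial^\sigma f_{\mathbf n}(c)=\min\{1,\lambda^\sigma(c)\}.
\label{eq:shape}
\end{equation}
So $f_{\mathbf n}$ has the four properties, and so does the finite maximum $w_t=\max_{\mathbf n}f_{\mathbf n}$.

By \eqref{eq:shape}, $f_{\mathbf n}(c)=\int_c^\infty\min\{1,\lambda^+(x)\}\,dx$. Induction now gives $w_t(h,0,c)=0$ and, for binary $Y$,
\begin{equation}
w_t(h,n,c)=(1-c)_+\,v_t(h,n).
\label{eq:binaryw}
\end{equation}
Thus the two definitions of $U_\kappa$ agree.

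\paragraph{Plans}
A \emph{plan} from $(h,n)$ at time $t$ consists of functions $N_s\in\{0,1,\ldots\}$ and $r_s\in[0,1]$, for $t\le s\le T$, defined on the time-$s$ histories extending $h$, such that:
\begin{enumerate}
\item[(P1)] $N_t(h)=n$, and for $s<T$ the counts $N_{s+1}(h_s,a,l)$ do not depend on $l$ and form, as $a$ varies, a split of $N_s(h_s)$;
\item[(P2)] $r_s=Kr_{s+1}$ for $s<T$;
\item[(P3)] $r_T=0$ wherever $N_T=0$.
\end{enumerate}
Put $y_T=r_TY$ and $y_s=Ky_{s+1}$. The plan has \emph{mass} $r_t(h)$ and \emph{yield} $y_t(h)$. Given a split and a measurable choice of plans from the pairs $((h,a,l),n_a)$, we can join them into a plan from $(h,n)$ provided that $Kr_{t+1}(h)\le1$.

\paragraph{Validity}
Fix a compatible law and a guided rule $d$. Let $\bar Z$ be the first maximizer of $Y(d^{\bar z})$, and let $H_t^*\in W_t$ be the history reached under $d^{\bar Z}$. By \eqref{eq:compatible}, $\Prb(H_t^*\in C)\le G_t(C)$ for all $C$. This is the familiar inequality between confounded and interventional probabilities \citep{tian,zhang}. So $H_t^*$ has a density $r_t\in[0,1]$ with respect to $G_t$. Since $H_{t+1}^*$ extends $H_t^*$, (P2) holds almost everywhere.

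For a time-$t$ history $h$ with prefixes $h_s$ and treatments $a_s$, let $N_t(h)$ count the sequences $\bar z_{t-1}$ with $d_s(h_s,\bar z_s)=a_s$ for all $s<t$, so that $N_0=1$. Each such sequence has $k_t$ extensions, and $d_t$ sends each extension to exactly one treatment. This gives (P1). Also $N_T(H_T^*)\ge1$, so (P3) holds almost everywhere.

We claim that, for $G_t$-almost every $h$,
\begin{equation}
y_t(h)-c\,r_t(h)\le w_t(h,N_t(h),c)\qquad\text{for all $c\ge0$.}
\label{eq:dual}
\end{equation}
At $T$ this follows from (P3). Assume it at $t+1$. A $G_{t+1}$-null set is $K(\cdot\mid h)$-null for $G_t$-almost every $h$. So, with $g$ formed from the split in (P1), every $x\ge c$ satisfies
\[
y_t(h)-c\,r_t(h)=(x-c)\,r_t(h)+K(y_{t+1}-x\,r_{t+1})(h)\le x-c+g(x).
\]
Minimizing over $x$ proves \eqref{eq:dual}. At $t=0$ and $c=0$ we obtain $\E\{\max_{\bar z}Y(d^{\bar z})\}=\int y_0\,dG_0\le U_\kappa$. Hence $V_\kappa\le U_\kappa$.

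\paragraph{Every plan can be realized}
Suppose we have plans from $(h_0,1)$ at time $0$, chosen measurably in $h_0$. We construct a compatible law with
\begin{equation}
V_\kappa\ge\int y_0\,dG_0.
\label{eq:realize}
\end{equation}
Write $r(h,a)=\int r_{t+1}(h')P(dh'\mid h,a)$, so that $\sum_ar(h,a)=r_t(h)$. Draw $H_0$ from $G_0$ and flag it with probability $r_0(H_0)$. At a flagged node $h$, select one treatment, choosing $a$ with probability $r(h,a)/r_t(h)$. At an unflagged node, select none. Draw the child of $h$ under $a$ from
\[
\frac{r_{t+1}(h')}{r(h,a)}P(dh'\mid h,a)\ \text{ if $a$ is selected},\qquad
\frac{1-r_{t+1}(h')}{1-r(h,a)}P(dh'\mid h,a)\ \text{ otherwise},
\]
and flag it only in the first case.

Suppose that $W_t$ has intensity $G_t$ and that its flagged part has intensity $r_tG_t$, as is true at $t=0$. Among nodes where $a$ is available, those where it is selected have intensity $r(\cdot,a)G_t$, and the others have intensity $\{1-r(\cdot,a)\}G_t$. Thus zero denominators almost surely do not occur, and the flagged and unflagged children have intensities $r_{t+1}G_{t+1}$ and $(1-r_{t+1})G_{t+1}$. By induction the law is compatible. At most one terminal node is flagged. Its outcome, taken to be zero if there is no such node, has mean $\int r_TY\,dG_T=\int y_0\,dG_0$.

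To build the rule, define sets $\cZ_t(h)$ of $N_t(h)$ reading sequences, starting at time $0$ with the empty sequence alone. List $\cZ_t(h)\times\{1,\ldots,k_t\}$ lexicographically and cut the list into blocks whose sizes $n_a$ are the split in (P1). Let $d_t(h,\cdot)$ equal $a$ on block $a$ and the first available treatment off the list. Let $\cZ_{t+1}(h,a,l)$ be block $a$. By (P3), a flagged terminal node $h$ almost surely has $\cZ_T(h)\ne\emptyset$, and $d^{\bar z}$ leads to $h$ for any $\bar z\in\cZ_T(h)$. Since $Y\ge0$, \eqref{eq:realize} follows.

\paragraph{Constructing the plan}
Let $\epsilon_t=\sum_{s=t+1}^{T-1}\delta_s$, except in cases (ii) and (iii), where we set $\epsilon_t=0$. We show that for every $(h,n,c,\sigma)$ at time $t$ there is a plan from $(h,n)$, called its $(c,\sigma)$-plan, whose mass $r$ and yield $y$ satisfy
\begin{equation}
r=\rho_t^\sigma(h,n,c),\qquad y-cr\ge w_t(h,n,c)-\epsilon_tr.
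\label{eq:claim}
\end{equation}
Applying \eqref{eq:realize} to the $(0,+)$-plans from $(h_0,1)$ will then complete the proof.

At time $T$, take $r=\I\{n\ge1,Y>c\}$ for $\sigma=+$ and $r=\I\{n\ge1,Y\ge c\}$ for $\sigma=-$. Now assume the claim at $t+1$. Since $w_t$ is a maximum of finitely many convex functions, some split has both $f_{\mathbf n}(c)=w_t(h,n,c)$ and $-\partial^\sigma f_{\mathbf n}(c)=\rho_t^\sigma(h,n,c)$. Use the first such split, with its associated $g$, $\lambda^\pm$ and $c^*$.

Suppose first that $\lambda^\sigma(c)\le1$. Then $\lambda^+(c)\le1$, so $c\ge c^*$ and $f_{\mathbf n}(c)=g(c)$. Give every child its $(c,\sigma)$-plan. The joined plan has mass $r=\lambda^\sigma(c)$ and satisfies $y-cr\ge g(c)-\epsilon_{t+1}r$. By \eqref{eq:shape}, this proves \eqref{eq:claim}.

Suppose instead that $\lambda^\sigma(c)>1$. Then $c\le c^*$, $c^*>0$ and $\lambda^+(c^*)\le1\le\lambda^-(c^*)$, and the required mass is $1$. For a child $h'=(h,a,l)$, abbreviate $\rho^\pm(h')=\rho_{t+1}^\pm(h',n_a,c^*)$. Fix a Borel injection $\iota$ of the time-$(t+1)$ histories into $(0,1]$, and for $u\in[0,1]$ let
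\[
F(u)=\lambda^+(c^*)+\int\I\{\iota(h')\le u\}\{\rho^-(h')-\rho^+(h')\}K(dh'\mid h).
\]
This function is nondecreasing and right-continuous, with $F(0)\le1\le F(1)$. Let $u^*=\min\{u:F(u)\ge1\}$. Give each child its $(c^*,-)$-plan if $\iota(h')\le u^*$ and its $(c^*,+)$-plan otherwise. The total mass is $F(u^*)$.

If $F(u^*)>1$, then $F$ jumps at $u^*$ from a value at most $1$. The jump comes from a single child $h^\circ=(h,a,l)$, which has $\rho^+(h^\circ)<\rho^-(h^\circ)$. Reducing its mass to a suitable $\rho^\circ\in[\rho^+(h^\circ),\rho^-(h^\circ))$ makes the total exactly $1$. We do this by multiplying all the functions $r_s$ in its plan by $\theta=\rho^\circ/\rho^-(h^\circ)$, which preserves (P1)--(P3). The joined plan has mass $1$ and satisfies
\[
y-c=c^*-c+K(y_{t+1}-c^*r_{t+1})(h)\ge c^*-c+g(c^*)-\epsilon_{t+1}-\ell=w_t(h,n,c)-\epsilon_{t+1}-\ell.
\]
Here $\ell=0$ if $F(u^*)=1$, and otherwise
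\[
\ell=(1-\theta)\,P(\{h^\circ\}\mid h,a)\,w_{t+1}(h^\circ,n_a,c^*).
\]
For $t<T-1$ we have $\ell\le\delta_{t+1}$. For $t=T-1$, the inequality $\rho^+(h^\circ)<\rho^-(h^\circ)$ forces $Y(h^\circ)=c^*$, so $\ell=0$. This proves \eqref{eq:claim} in general, including case (i).

In case (ii), $g$ is linear on $[0,1]$ by \eqref{eq:binaryw}. Hence $c^*>0$ implies $c^*=1$, and again $\ell=0$.

In case (iii) we do not rescale. At $h^\circ$ we take the convex combination of the functions $r_s$ from its two plans that has mass $\rho^\circ$. Since $\rho^-(h^\circ)>0$, we have $n_a\ge1$. The later splits can therefore keep all counts positive, so this combination is a plan. The inequality in \eqref{eq:claim} is linear in $(y,r)$ and holds for both plans, so no loss $\ell$ arises.

It remains to check measurability. The functions $w_t$ are Borel in $h$ and continuous in $c$, so they and their one-sided derivatives are jointly Borel. The split is the first member of a finite list to satisfy a Borel condition. We also have $\{c^*\le x\}=\{\lambda^+(x)\le1\}$ and $\{u^*\le u\}=\{F(u)\ge1\}$, and $\rho^\circ$ solves a linear equation with Borel coefficients. By induction, the plans are jointly Borel in the history and $(n,c,\sigma)$. \qed

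\subsection*{Appendix B: Proofs of Theorems \ref{thm:binary} and \ref{thm:all}}

\paragraph{The sorting formula}
Take $k_t=1$ at every time in \eqref{eq:q}--\eqref{eq:v}, so that $U_k=\E\{v_0(H_0,k)\}$. We claim that $p_t(h,\cdot)$ is nonincreasing, has at most $|\cA|^{T-t}$ nonzero terms, has partial sums $v_t(h,n)$, and has total $v_t^+(h)$. This holds at $T$. If it holds at $t+1$, then each $b(h,a,\cdot)$ is nonincreasing with partial sums $q_t(h,a,n)$. The best split of $n$ therefore collects the $n$ largest pooled terms, and $v_t(h,n)=\min(1,S_n)$. This is concave in $n$ and equals $\min\{1,Kv_{t+1}^+(h)\}$ once $n\ge|\cA|^{T-t}$, which proves the claim. Also $p_t(h,1)=\max_ab(h,a,1)$ is the Bellman equation for the optimal DTR, so $p_1=V^-$. This proves the first part of Theorem \ref{thm:all}.

\paragraph{The list of regimes}
At each $h$, list the pairs $(a,j)$ as $(a_i,j_i)_{i\ge1}$ in nonincreasing order of $b(h,a,j)$, breaking ties first by $j$ and then by $a$. The pairs belonging to one treatment appear in the order $j=1,2,\ldots$, so $j_i\le i$. The regime $d^i$ carries an index that starts at $i$. At history $h$ with index $i'$, it gives treatment $a_{i'}$ and replaces the index by $j_{i'}$. The index is a function of the observed history, so $d^i$ is a DTR.

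\paragraph{The attaining law}
Fix $m\ge1$. We grow a response tree whose nodes have labels in $\{1,\ldots,m,\infty\}$. Put $p_t(h,\infty)=1-v_t(h,m)$ and $b(h,a,\infty)=1-q_t(h,a,m)$. Draw $H_0$ from $G_0$, and draw its label $J$ with probabilities $p_0(H_0,\cdot)$. At a time-$t$ node $h$ with $t<T$, partition $[0,1)$ into the intervals
\[
I_i=[S_{i-1},S_i)\cap[0,1)\quad(i\le m),\qquad I_\infty=[S_m,\infty)\cap[0,1).
\]
Interval $I_i$ has length $p_t(h,i)$. If the node has label $i$, draw $\xi$ uniformly from $I_i$.

For each available $a$, rearrange $[0,1)$ by moving the intervals $I_i$ with $i\le m$ and $a_i=a$ to the front, keeping the order within both the moved and the remaining intervals. Let $\eta_a$ be the image of $\xi$. Set $J_a=j$ if $j\le m$ and $q_t(h,a,j-1)\le\eta_a<q_t(h,a,j)$, and set $J_a=\infty$ if $\eta_a\ge q_t(h,a,m)$. Give the child under $a$ the label $J_a$, and draw that child from
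\[
\frac{p_{t+1}(h',J_a)}{b(h,a,J_a)}P(dh'\mid h,a).
\]

Suppose that, for each $j$, the time-$t$ nodes with label $j$ have intensity $p_t(\cdot,j)G_t$, as is true at $t=0$. Then the pairs $(h,\xi)$ have intensity $G_t\otimes\mathrm{Leb}$. Each rearrangement preserves Lebesgue measure. So, among nodes where $a$ is available, those with $J_a=j$ have intensity $b(\cdot,a,j)G_t$, and the children with label $j$ have intensity $p_{t+1}(\cdot,j)G_{t+1}$. This also shows that empty intervals and zero denominators almost surely do not occur. Summing over labels gives \eqref{eq:compatible}. Call the resulting law $Q_m$.

Suppose a node has label $i\le m$. Then $I_i$ is nonempty, so no earlier interval was truncated. The earlier intervals belonging to $a_i$ have total length $q_t(h,a_i,j_i-1)$, and $I_i$ has length at most $b(h,a_i,j_i)$. Hence $J_{a_i}=j_i$. Suppose instead that the node has label $\infty$. No rearrangement moves $I_\infty$, so $\eta_a=\xi\ge S_m\ge q_t(h,a,m)$ and every child has label $\infty$. Finally, by the intensity formula at $T$, a terminal node almost surely has $Y=1$ if its label is finite and $Y=0$ otherwise. Therefore, almost surely,
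\begin{equation}
J=i<\infty\ \Longrightarrow\ Y(d^i)=1,\qquad J=\infty\ \Longrightarrow\ Y(d)=0\text{ for every $d$.}
\label{eq:labels}
\end{equation}

Given $\gamma\in[V^-,V^+]$, choose $m$ with $U_m\le\gamma\le U_{m+1}$, and mix $Q_m$ and $Q_{m+1}$ so that $\Prb(J<\infty)=\gamma$. The mixture is compatible, satisfies \eqref{eq:labels}, and has $\Prb(J\le k)=\min(U_k,\gamma)$ for every $k$. Thus $\Vp=\gamma$ and
\[
\min(U_k,\gamma)\le\E\Big\{\max_{j\le k}Y(d^j)\Big\}\le V_k\le\min(U_k,\Vp),
\]
where the last inequality uses Theorem \ref{thm:cont}. This proves Theorem \ref{thm:all}.

\paragraph{Proof of Theorem \ref{thm:binary}}
By Theorem \ref{thm:cont}(ii), $V_\kappa\le U_\kappa$ and some compatible law attains equality. We always have $V^-\le V_\kappa\le\Vp$, and under $Q_1$ these three quantities coincide. Along mixtures of the two attaining laws, \eqref{eq:estimand} is a supremum of affine functions of the mixing weight with slopes in $[-1,1]$. It is therefore continuous in the weight and takes every intermediate value. \qed

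\subsection*{Appendix C: Proofs of the corollaries}

Under the assumption of Corollary \ref{cor:types}, $\Vp=V_k\in[V^-,U_k]$. Conversely, for $\gamma\in[V^-,U_k]$, the law in Appendix B has $\Prb(k<J<\infty)=0$. By \eqref{eq:labels}, the values of $J$ define suitable classes once $J=\infty$ is merged with $J=1$.

For Corollary \ref{cor:info}(a), use the law in Appendix B and let $Z^*=J$ if $J$ is finite and $Z^*=1$ otherwise. This marker reaches $\gamma$ and has the stated distribution. If $Z$ reaches $\gamma$ and $C$ is any set of $k$ of its values, then
\[
\gamma\le\E\Big\{\max_{z\in C}Y(d^z)\Big\}+\Prb(Z\notin C)\le U_k+\Prb(Z\notin C).
\]
Hence $\Prb(Z\in C)\le\Prb(Z^*\le k)$, which gives majorization. Entropy and support size are Schur-concave, so $Z^*$ minimizes both.

For the lower bound in (b), let $Z$ reach $\gamma$. Generate $Z_1',Z_2',\ldots$ from the law of $Z$ given $H_0$, as functions of $H_0$ and of independent uniform variables that are also independent of $W$. Put $\alpha=\Prb\{Y(d^Z)=1\mid W\}$ and $\beta=\Prb\{Y(d^{Z_1'})=1\mid W\}$. With the uniforms held fixed, each $d^{Z_j'}$ is an ordinary DTR. Thus $\E\{1-(1-\beta)^k\}\le U_k$, and so $\E\{\alpha(1-\beta)^k\}\ge(\gamma-U_k)_+$. By the data processing inequality, $I(Z;W\mid H_0)$ is at least the expected Kullback--Leibler divergence of Bernoulli$(\alpha)$ from Bernoulli$(\beta)$. Binary entropy is at most $\log2$, so
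\[
I(Z;W\mid H_0)+\log2\ge\E\Big\{\alpha\log\frac1\beta\Big\}=\sum_{k\ge1}\frac{\E\{\alpha(1-\beta)^k\}}{k}\ge R.
\]

For the upper bound, $I^*$ is at most the entropy of $Z^*$, which is zero if $R=0$. Otherwise, note that $\E\log Z^*\le\E\sum_{k<Z^*}1/k=R$. As in \citet{li}, apply Gibbs' inequality against the distribution proportional to $j^{-\tau}$, taking $\tau=1+1/R$. Since $\sum_jj^{-\tau}\le\tau/(\tau-1)=1+R$, the entropy of $Z^*$ is at most $\tau R+\log(1+R)=R+1+\log(1+R)$. \qed

\end{document}
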